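\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}

\title{The Exact Exponent of Parity Learning in the Robust Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the exponent of the sample complexity of learning $d$-bit parity functions, in the realizable case, in the one-round robust shuffle model of differential privacy. Suppose that privacy must survive the loss of a $\rho$ fraction of the users. Under the uniform distribution the sample complexity is $2^{d/(2\lceil 1/\rho\rceil)+o(d)}$, for every $0<\rho<1$. For distribution-free learning with error $\alpha<1/2$ it is $2^{d/(2\lceil 2\alpha/\rho\rceil)+o(d)}$, whenever $2\alpha/\rho$ is not an integer. In particular, the $\Omega(2^{d/2})$ bound of Nissim and Yan~\cite{NY21} has a sharp threshold at $\alpha=\rho/2$, and $2^{d/4+o(d)}$ uniform examples suffice for every constant fraction of honest users. Our main contribution is the learner. Its privacy rests on a structure theorem for the subspaces on which a large part of a dataset has low entropy.
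\end{abstract}

\section{Introduction}

In the shuffle model of differential privacy~\cite{Bittau17,EFMRTT19,CSUZZ19}, each user turns an input into a collection of messages, and an untrusted analyzer receives all the messages in random order. A protocol is {\em $\gamma$-robust}~\cite{BCJM21} if it stays private as long as a $\gamma$ fraction of the users take part honestly. Parity learning is the standard test of what a privacy model can learn. A trusted curator needs $O(d)$ examples, whereas the local model needs $2^{\Omega(d)}$~\cite{KLNRS08}.

Cheu and Ullman~\cite{CU21} proved that {\em agnostic} parity learning by a one-round $1/3$-robust protocol takes $\Omega(2^{d/2})$ examples. Nissim and Yan~\cite{NY21} obtained the same bound for {\em distribution-free} learning with small constant error in the realizable case. They also matched it up to $\mathrm{poly}(d)$ factors, by estimating the error of every hypothesis. Both lower bounds fill most of the sample with padding that says nothing about the target. This leaves out noiseless uniform examples, which contain no such padding. It also leaves out learners whose permitted error is large compared with the fraction of missing users. To our knowledge, no published robust protocol improves on the exponent $d/2$ in either case.

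\paragraph{Our results.} We give a learner that improves the exponent in both cases, and we prove that its exponent is optimal. Throughout, $\rho=1-\gamma$.

\medskip

\noindent{\bf Theorem~\ref{thm:main}} (informal). {\em The sample complexity of parity learning in the one-round $\gamma$-robust shuffle model is $2^{d/(2k)+o(d)}$, where
$$
k=\begin{cases}
\lceil 1/\rho\rceil & \text{under the uniform distribution,}\\
\lceil 2\alpha/\rho\rceil & \text{for distribution-free learning with error $\alpha<1/2$, if $2\alpha/\rho\notin\mathbb{Z}$.}
\end{cases}
$$}

For $\gamma=1/3$, the setting of~\cite{NY21}, the distribution-free exponent is therefore $d/2$ for $\alpha<1/3$ and $d/4$ for $1/3<\alpha<1/2$. Under the uniform distribution the exponent is $d/4$ for all $\gamma\le 1/2$, then $d/6$ for $1/2<\gamma\le 2/3$, then $d/8$ for $2/3<\gamma\le 3/4$, and so on. All these values are below the exponent $d/2$ that~\cite[Section 3.2]{NY21} establishes for {\em pan-private} learners under the uniform distribution.

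The difficulty in designing a robust protocol is that the analyzer can make up the messages of the missing users, in as many ways as it likes. The outcomes on all {\em completions} of the honest data must thus be private jointly.

Our learner hashes the labeled examples linearly into slightly more than $d$ bits, where they lie in a proper subspace. It examines $k$ nested prefixes of the hash, each about $d/k$ bits longer than the previous one. It stops at the first prefix on which a large part of the data falls into few cosets of a subspace. The required part grows by slightly more than $\rho$ from one prefix to the next, and the cosets found predict the labels on that part.

Without a further condition this would not be private. A heavy subspace that is cut by an arbitrary hyperplane may keep half of its mass, and completions could then probe exponentially many hyperplanes. We exclude such cuts by an entropy condition. The main step, Proposition~\ref{prop:structure}, shows that the resulting test satisfies a dichotomy. Either every completion stops by prefix $j-1$, or only about $2^{d/k}$ Fourier coefficients of prefix $j$ matter, over all completions together. Noise of magnitude about $2^{d/(2k)}$ protects that many coefficients.

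These results concern sample complexity only. Our protocol has at least doubly exponential communication, and it uses hash functions fixed by a probabilistic argument. It needs neither public randomness nor computational assumptions. The lower bound holds regardless of communication.

\paragraph{Other related work.}
Chen, Ghazi, Kumar, and Manurangsi~\cite{CGKM21} prove an $\Omega(2^{d/(m+1)})$ bound for parity learning with $m$ messages per user, without assuming robustness. Beimel, Haitner, Nissim, and Stemmer~\cite{BHNS20} show that two rounds and an honest majority give the power of a trusted curator. They also use made-up messages of a coalition to prove a one-round lower bound, and they give a one-round protocol for the same task against smaller coalitions.

We implement our learner with additive randomized encodings. These are due to Halevi, Ishai, Kushilevitz, and Rabin~\cite{HIKR23}, who defined their robustness through residual functions and constructed an encoding of a capped sum. Bitansky and Freizeit~\cite{BF24} construct robust encodings under computational assumptions. Bitansky, Erabelli, Garg, and Ishai~\cite{BEGI25} give statistically secure encodings of all functions when no user colludes with the analyzer, so some robustness requirement is necessary for our lower bound. We need statistical security together with robustness, and we prove the required statements in Section~\ref{sec:tools}. An encoding does not by itself make a residual function private. That is the work of Sections~\ref{sec:structure} and~\ref{sec:search}.

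Several other ideas are borrowed. Stopping at the first successful test is the principle of the sparse vector technique~\cite{DNRRV09}. Our entropy condition is modeled on slope stability and the Harder--Narasimhan filtration~\cite{HN75}. We fix the hash functions by Newman's argument~\cite{Newman91}. The lower bound iterates the padding and hybrid argument of~\cite{BCJM21,CU21}, on the type of distribution used in~\cite{NY21}.

\section{Preliminaries}

Logarithms are to base $2$ unless written $\ln$.

\subsection{Differential privacy and the shuffle model}

Random variables $U,U'$ are {\em $(\eps,\delta)$-close} if $\Pr[U\in T]\le e^\eps\Pr[U'\in T]+\delta$ for every event $T$, and likewise with $U$ and $U'$ exchanged. They are {\em $\zeta$-close} if $d_{TV}(U,U')\le\zeta$. Two datasets are {\em neighboring} if they differ in at most one entry. A mechanism is $(\eps,\delta)$-differentially private~\cite{DMNS06} if its outputs on neighboring datasets are $(\eps,\delta)$-close.

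\begin{definition}[robust one-round shuffle model~\cite{BCJM21,NY21}]
A protocol consists of randomizers $R_1,\ldots,R_n$, which may differ, and an analyzer. User $i$ sends the multiset of messages $R_i(x_i)$, and the analyzer receives the union of the multisets. The protocol is $\gamma$-robust and $(\eps,\delta)$-differentially private if, for every $H\subseteq[n]$ with $|H|\ge\gamma n$, the union of the multisets sent by $H$ is $(\eps,\delta)$-differentially private.
\end{definition}

As in~\cite{BCJM21,CU21,NY21}, accuracy is required only when all users take part.

\begin{theorem}[advanced composition~\cite{DRV10}]\label{thm:comp}
Let $U$ and $U'$ each have $N$ independent coordinates, with $U_i$ and $U_i'$ being $(\eps_0,\delta_0)$-close for all $i$. For every $0<\delta'<1$, the variables $U$ and $U'$ are
$\big(\eps_0\sqrt{2N\ln(1/\delta')}+N\eps_0(e^{\eps_0}-1),\ N\delta_0+\delta'\big)$-close.
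\end{theorem}

\subsection{Private learning}

We write bits additively. For $x\in\F_2^d$ let $\bar x=(x,1)$. The parity functions, with their complements, are the maps $x\mapsto\langle c,\bar x\rangle$ for $c\in\F_2^{d+1}$.

\begin{definition}
A protocol {\em learns parity with error $\alpha$ under a distribution $P$} if the following holds for every $c$. When the users hold independent examples $(x,\langle c,\bar x\rangle)$ with $x\sim P$, the analyzer outputs with probability at least $3/4$ a function $h:\F_2^d\to\F_2$ such that $\Pr_{x\sim P}[h(x)\ne\langle c,\bar x\rangle]\le\alpha$. It is a {\em distribution-free} learner if it does so for every $P$.
\end{definition}

The hypothesis may be improper, as in~\cite{NY21}. The sample complexity is the least $n$ for which a $\gamma$-robust $(\eps,\delta)$-differentially private learner exists.

\subsection{Cells and entropy}

Let $\chi_a(w)=(-1)^{\langle a,w\rangle}$ for $a,w\in\F_2^D$. All measures are nonnegative, and $|q|$ denotes the total mass of $q$. For a subspace $A\le\F_2^D$, the {\em $A$-cells} are the $2^{\dim A}$ cosets of $A^\perp$. A measure $\mu$ on $\F_2^D$ induces a measure $\mu_A$ on the $A$-cells. We write $\hat\mu(a)=\sum_w\mu(w)\chi_a(w)$.

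For $a\in A$, the function $\chi_a$ is constant on $A$-cells. Hence $\hat q(a)$ is also defined for a measure $q$ on the $A$-cells, and
\begin{equation}\label{eq:inversion}
q(z)=\frac1{|A|}\sum_{a\in A}\hat q(a)\chi_a(z).
\end{equation}
For $A'\le A$, let $z'$ denote the $A'$-cell containing the $A$-cell $z$, and define
$$
\Ent_q(A\mid A')=\sum_z q(z)\log\frac{q(z')}{q(z)}.
$$
This is $|q|$ times the conditional Shannon entropy of the $A$-cell given the $A'$-cell, under $q/|q|$. We use the same notation for a measure on $\F_2^D$.

\begin{definition}
A measure $q$ on the $A$-cells is {\em $\lambda$-stable} if $\Ent_q(A\mid A')\le\lambda(\dim A-\dim A')$ for every $A'\le A$.
\end{definition}

\begin{fact}\label{fact:perturb}
Let $q$ be $\lambda$-stable, and let $q'\le q+e$ for a measure $e$, where $|q|,|e|\le1$. Then $q'$ is $(\lambda+3\sqrt{|e|})$-stable.
\end{fact}

\begin{proof}
Fix $A'$ of codimension $m\ge1$ in $A$. The function $q\mapsto\Ent_q(A\mid A')$ is nonnegative, homogeneous and concave. It is therefore superadditive and monotone, so we may take $q'=q+e$. Conditioning on which of the two summands produced the sample gives
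$$
\Ent_{q+e}(A\mid A')\le\Ent_q(A\mid A')+\Ent_e(A\mid A')+(|q|+|e|)\,h_2\Big(\frac{|e|}{|q|+|e|}\Big)\le\lambda m+|e|m+2\sqrt{|e|}.
$$
Here $h_2$ is the binary entropy function, which satisfies $h_2(t)\le2\sqrt{t(1-t)}$.
\end{proof}

\begin{fact}\label{fact:sum}
Let $\nu$ be a measure on $\F_2^D$, and let $B$ be a sum of subspaces $A$ for each of which $\nu_A$ is $\lambda$-stable. Then $\Ent_\nu(B\mid 0)\le\lambda\dim B$.
\end{fact}

\begin{proof}
Add the subspaces one at a time. Conditioning reduces entropy, so adding $A$ to a partial sum $B'$ increases the entropy by
$$
\Ent_\nu(A+B'\mid B')\le\Ent_\nu(A\mid A\cap B')\le\lambda\big(\dim A-\dim(A\cap B')\big)=\lambda\big(\dim(A+B')-\dim B'\big).\qedhere
$$
\end{proof}

\subsection{Tail inequalities}

\begin{theorem}[Hoeffding and Chernoff bounds]\label{thm:tail}
Let $X$ be a sum of $n$ independent random variables with values in $[0,1]$. For $t\ge0$, each of $\Pr[X\ge\E X+t]$ and $\Pr[X\le\E X-t]$ is at most $e^{-2t^2/n}$. For $t\ge6\,\E X$, we have $\Pr[X\ge t]\le2^{-t}$.
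\end{theorem}

\section{An upper bound on the sample complexity of parity learning in the shuffle model}

\subsection{From the shuffle to residual functions}\label{sec:tools}

An {\em additive encoding} assigns to each user $i$ a randomized map $E_i$ from a finite input set to $\F_2^M$. For nonempty $H\subseteq[n]$, its {\em $H$-sum} is $\sum_{i\in H}E_i(x_i)$. Ishai, Kushilevitz, Ostrovsky, and Sahai~\cite{IKOS06} showed that a shuffle computes sums securely. Since we do not limit communication, a short argument suffices.

\begin{proposition}\label{prop:shuffle}
For every $\zeta>0$ there are shuffle model randomizers for inputs in $\F_2^M$ with the following property. For every nonempty $H$, the messages of $H$ determine the sum of the inputs of $H$, and they are $\zeta$-close to a distribution that depends only on $H$ and this sum.
\end{proposition}

\begin{proof}
A user whose $j$th bit is $y$ sends $y+2U$ copies of the message $j$, with $U$ uniform in $\{0,\ldots,K-1\}$. The parity of the total count is the $j$th bit of the sum. Replacing the integer sum of the users' bits by its parity amounts to shifting one user's $U$ by at most $n/2$. This costs at most $n/(2K)$ in total variation. Take $K\ge Mn/\zeta$.
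\end{proof}

The next tool is a variant of the capped sum of~\cite{HIKR23}. User $i$ holds a vector $u_i$ of $t$ bounded nonnegative integer {\em counters}, and a {\em payload} $m_i$, which is a vector over $\F_2$. There is a public vector $c$ of nonnegative integer {\em capacities}. The {\em outcome for $H$} is $(\sum_{i\in H}u_i,\sum_{i\in H}m_i)$ if $\sum_{i\in H}u_i\le c$ in every coordinate. Otherwise there is an {\em overflow}, and the outcome is $\bot$.

\begin{proposition}[capped sums]\label{prop:cap}
For every $\zeta>0$ there is an additive encoding with the following property. For every nonempty $H$, the $H$-sum is $\zeta$-close to a distribution that depends only on the outcome for $H$, and the outcome can be recovered from it with probability at least $1-\zeta$.
\end{proposition}

\begin{proof}
Let $q$ be a large prime and $\Omega=\prod_{j\le t}\F_q^{c_j}$. For each $j$, user $i$ imposes $u_{ij}$ independent uniformly random affine equations on the $j$th factor. Let $\Omega_i\subseteq\Omega$ be its solution set. Its encoding is a table indexed by $\Omega$. The entries on $\Omega_i$ equal $(m_i,0^\ell)$, and the other entries are independent and uniform.

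The $H$-sum equals $(\sum_{i\in H}m_i,0^\ell)$ on $\Omega_H=\bigcap_{i\in H}\Omega_i$, and its other entries are independent and uniform. The distribution of $\Omega_H$ depends only on $\sum_{i\in H}u_i$.

If counter $j$ overflows, the expected number of solutions in factor $j$ is at most $1/q$. Thus $\Omega_H$ is empty except with probability $1/q$. If nothing overflows, then except with probability $2t/q$ the equations in every factor have independent linear parts. In that case the $j$th factor of $\Omega_H$ has dimension $c_j-\sum_{i\in H}u_{ij}$. Finally, the suffix $0^\ell$ identifies $\Omega_H$ except with probability $|\Omega|2^{-\ell}$. Choose first $q$ and then $\ell$ large enough.
\end{proof}

The {\em residual function} of $F:X^n\to Y$ at $x_H$ is $F(x_H,\cdot)$, a function of the inputs outside $H$. In the next proof the users guess an execution of a protocol based on replicated secret sharing, in the style of~\cite{Maurer06}. A capped sum discards inconsistent guesses.

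\begin{proposition}\label{prop:residual}
For every function $F:X^n\to Y$ between finite sets and every $\zeta>0$, there is an additive encoding with the following properties.
\begin{enumerate}
\item $F(x)$ can be recovered from the $[n]$-sum with probability at least $1-\zeta$.
\item If $|H|>n/2$ and $x_H,x_H'$ have the same residual function, then their $H$-sums are $\zeta$-close.
\end{enumerate}
\end{proposition}

\begin{proof}
Represent inputs by bit strings of a fixed length, so that every string represents some input. Fix a circuit for $F$ over $\F_2$ with additions, multiplications and the constant $1$. Call $Q\subseteq[n]$ a {\em quorum} if $|Q|>n/2$. Any two quorums intersect.

Each quorum $Q$ has a tuple $\omega_Q$ of bits. The tuple contains a bit $e_Q$ for every input wire $e$ of a member of $Q$. For every multiplication gate and every quorum $Q'$, it also contains two bits $u_{Q,Q'}$ and $u'_{Q',Q}$. These bits determine a {\em share} $e_Q$ of every wire, as follows. Input wires of non-members have share $0$. The constant has share $1$ if $Q=[n]$ and share $0$ otherwise. Shares add at addition gates. The output of a multiplication gate has share $\sum_{Q'}(u_{Q,Q'}+u'_{Q',Q})$. Consider the equations
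\begin{align}
\textstyle\sum_Q e_Q&=\text{the input bit on $e$}&&\text{for an input wire $e$,}\label{eq:input}\\
u_{Q,Q'}+u'_{Q,Q'}&=e_Q\,e'_{Q'}&&\text{for a multiplication gate with inputs $e,e'$.}\label{eq:mult}
\end{align}
If all of them hold, the shares of each wire sum to its value. Equation~\eqref{eq:input} involves only quorums containing the owner of $e$. Equation~\eqref{eq:mult} involves only $\omega_Q$ and $\omega_{Q'}$.

For $Q\ne Q'$, call values of $\omega_Q$ and $\omega_{Q'}$ {\em compatible} if they satisfy all the equations~\eqref{eq:mult} indexed by $(Q,Q')$. For $Q=Q'$, call them compatible if they are equal.

In one {\em trial}, user $i$ draws a uniform guess $\omega^i_Q$ for every quorum $Q\ni i$. The users then run one capped sum, with all capacities equal to $1$, on the following data.
\begin{itemize}
\item User $i$ puts $2$ in a dedicated counter if its guesses violate~\eqref{eq:input} for one of its own wires, or violate~\eqref{eq:mult} for some $Q=Q'\ni i$. Otherwise it puts $0$ there.
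\item For all quorums $Q,Q'$ and all $i\in Q$, $i'\in Q'$, there is a block of counters indexed by the possible values $\omega$ of $\omega_Q$. Let $i''=\min(Q\cap Q')$. User $i$ adds $1$ at $\omega^i_Q$. User $i'$ adds $1$ at every $\omega$ incompatible with $\omega^{i'}_{Q'}$. User $i''$ adds $1$ at every $\omega\ne\omega^{i''}_Q$ compatible with $\omega^{i''}_{Q'}$. A user with several roles performs all of them.
\item The payload of user $i$ is the sum of its guessed shares of the output, over the quorums whose least member is $i$.
\end{itemize}

Fix a quorum $H$ and inputs $x_H$. A {\em run} is a tuple $(\omega_Q)_Q$ satisfying all of~\eqref{eq:mult}, and satisfying~\eqref{eq:input} for the users in $H$. We claim that the guesses of $H$ cause no overflow if and only if they all come from one run.

Suppose there is no overflow. Every quorum has a member in $H$, and the blocks with $Q=Q'$ force these members to agree. This defines a unique tuple $(\omega_Q)_Q$. The remaining blocks with $i,i'\in H$, together with the dedicated counter, force it to be a run. Conversely, if the three roles in a block are computed from a run, their contributions sum to the all-ones vector. The contributions of $H$ alone therefore cause no overflow. This proves the claim.

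Let $\omega_{-H}=(\omega_Q)_{Q\ne H}$. On a run, the counters of $H$ in a block equal the all-ones vector minus the contributions of the roles outside $H$. Those contributions depend only on $\omega_{-H}$. Through~\eqref{eq:input}, the tuple $\omega_{-H}$ also defines inputs $x_{[n]\setminus H}$. The payloads of $H$ sum to $F(x_H,x_{[n]\setminus H})$ plus shares determined by $\omega_{-H}$. Thus the outcome for $H$ is determined by $\omega_{-H}$ and the residual function.

We now count runs. Take any $\omega_{-H}$ satisfying the equations~\eqref{eq:mult} with $Q,Q'\ne H$. Equation~\eqref{eq:input} determines the input shares in $\omega_H$. At each successive multiplication gate, $u_{H,H}$ is free, and~\eqref{eq:mult} determines the other bits of $\omega_H$ for that gate. The number of extensions of $\omega_{-H}$ to a run is therefore independent of $x_H$. It follows that the distribution of the outcome for $H$, including the probability of $\bot$, depends only on the residual function.

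For $H=[n]$ a run exists, since we may extend $\omega_{-H}=0$. A trial thus reveals $F(x)$ with some probability $\pi>0$ that does not depend on $x$. Concatenate $T=\lceil\ln(2/\zeta)/\pi\rceil$ independent trials, each encoded by Proposition~\ref{prop:cap} with error $\zeta/(2T)$.
\end{proof}

\subsection{From compressible datasets to certificates}\label{sec:structure}

Fix constants $\rho\in(0,1)$, an integer $k\ge1$ with $(k-1)\rho<1$, an error $\alpha>(k-1)\rho/2$, and $0<\eta\le1/(2k)$. Choose a constant $0<s<1/8$ so small that the thresholds
$$
\theta_j=1-(k-j)(\rho+5s),\qquad j=1,\ldots,k,
$$
satisfy $\theta_1>0$ and $(1-\theta_1)/2+s\le\alpha$. Asymptotic notation refers to $d\to\infty$ with these constants fixed, and we assume that $d$ is sufficiently large. Set
$$
r=\lceil\eta d\rceil,\qquad v=\Big\lceil\frac{d+1+r}{k}\Big\rceil,\qquad D=kv\le2d,\qquad\tau=2^{-2r}.
$$
Let $\Lambda_j\le\F_2^D$ be the span of the first $jv$ coordinate vectors. Put $t_0=1$ and, for $j=1,\ldots,k$,
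$$
t_j=\Big\lceil\frac{24\,t_{j-1}^2}{\eta s}\Big\rceil,\qquad\ell_j=\frac D{t_j^2},\qquad L_j=\frac{3D}{t_j},\qquad\lambda_j=\frac{12}{\eta t_j}.
$$
The numbers $t_j$ and $\lambda_j$ are constants. These choices give
\begin{equation}\label{eq:params}
\frac{L_j}{\lambda_j}\le\frac r2,\qquad\ell_j\le\frac r4,\qquad\lambda_j\le\frac s2,\qquad\text{and, for $j\ge2$,}\quad\frac{2\lambda_jD}{\ell_{j-1}}\le s.
\end{equation}

\begin{definition}[certificate]
For $j<k$, a {\em level $j$ certificate} is a pair $(A,p)$, where $A\le\Lambda_j$ has dimension between $r/2$ and $r$, and $p$ is a probability distribution on the $A$-cells such that:
\begin{enumerate}
\item[(C1)] some set of at most $2^{\ell_j}$ cells has $p$-mass at least $\theta_j$;
\item[(C2)] the restriction of $p$ to its {\em heavy} cells, those of mass at least $2^{-L_j}$, is $\lambda_j$-stable.
\end{enumerate}
A {\em level $k$ certificate} is a pair $(A,p)$ where $\dim A=r$ and $p$ is the point mass on the cell $A^\perp$. It also satisfies (C1) and (C2), with $j=k$.

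A certificate {\em fits} a function $\phi:\F_2^D\to\mathbb{R}$ {\em within $t$} if $|\hat p(a)-\phi(a)|\le t$ for all $a\in A$.
\end{definition}

If $(A,p)$ fits $\hat\mu$ within $10\tau$, then~\eqref{eq:inversion} gives
\begin{equation}\label{eq:fit}
\|p-\mu_A\|_1\le10\tau\cdot2^r=o(1).
\end{equation}
We first show that (C2) can always be arranged once (C1) holds.

\begin{proposition}\label{prop:exist}
Let $j<k$, let $\mu$ be a probability distribution on $\F_2^D$, and let $A_0\le\Lambda_j$ have dimension $r$. Suppose that some set of at most $2^{\ell_j}$ $A_0$-cells has mass at least $\theta_j$. Then $(A,\mu_A)$ is a level $j$ certificate for some $A\le A_0$.
\end{proposition}

\begin{proof}
Condition (C1) is preserved when we pass to a subspace. Define the potential
$$
\Phi(A)=\sum_z\mu_A(z)\min\Big\{\log\frac1{\mu_A(z)},\,L_j\Big\}\in[0,L_j].
$$
Start with $A=A_0$, and let $q$ be the heavy part of $\mu_A$. If some $A'\le A$ violates the stability of $q$, replace $A$ by $A'$ and repeat.

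In such a step cells merge, so no point's contribution to $\Phi$ increases. The contribution of a heavy cell $z$ decreases by $q(z)\log(\mu(z')/q(z))\ge q(z)\log(q(z')/q(z))$. Hence $\Phi$ decreases by at least $\Ent_q(A\mid A')>\lambda_j(\dim A-\dim A')$. The process therefore stops after losing at most $L_j/\lambda_j\le r/2$ dimensions.
\end{proof}

In the next definition, $S$ stands for the honest data and $\mu$ stands for a completion of it.

\begin{definition}
Let $S$ be a measure on $\F_2^D$ with $\gamma\le|S|\le1$. We call $S$ {\em $j$-compressible} if, for some $A_0\le\Lambda_j$ of dimension $r$, a set of at most $2^{\ell_j}$ $A_0$-cells has $S$-mass at least $\theta_j+s$. A subspace $A$ is {\em $j$-relevant} for $S$ if some level $j$ certificate $(A,p)$ fits $\hat\mu$ within $10\tau$, for some probability distribution $\mu\ge S$.
\end{definition}

Different relevant subspaces may come from different completions, and they may compress different parts of $S$. Nevertheless their union is small, unless $S$ is already compressible at the previous level.

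\begin{proposition}[structure]\label{prop:structure}
Let $2\le j\le k$, and suppose that $S$ is not $(j-1)$-compressible. Then there are $O(1)$ subspaces of dimension less than $v+r$ such that every $j$-relevant subspace lies in one of them. The bound $O(1)$ does not depend on $S$.
\end{proposition}

\begin{proof}
Write $t=t_j$. For each relevant $A$, fix a certificate $(A,p)$ and a distribution $\mu\ge S$ as in the definition. Let $E_A\subseteq\F_2^D$ be the union of the cells in (C1). Since $|\mu-S|\le\rho$, inequality~\eqref{eq:fit} gives $S(E_A)\ge\theta_j-\rho-s$.

\medskip\noindent{\em Step 1: a partition that serves every relevant subspace.}
We construct disjoint sets $Z_1,\ldots,Z_m\subseteq\F_2^D$, with $m\le s^{-t-1}$, whose complement has $S$-mass less than $s$. For every relevant $A$ and every $i$, they will satisfy
\begin{equation}\label{eq:atom}
S(Z_i\cap E_A)\ge s\,S(Z_i)\quad\Longrightarrow\quad Z_i\text{ meets at most }2^{2D/t}\text{ $A$-cells.}
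\end{equation}

Suppose that the set $Z$ of uncovered points still has mass at least $s$. Set $B=0$. As long as some relevant $A$ satisfies both
$$
S(Z\cap E_A)\ge s\,S(Z)\qquad\text{and}\qquad\dim(A+B)>\dim B+D/t,
$$
replace $Z$ by $Z\cap E_A$ and $B$ by $A+B$. There are fewer than $t$ such steps. The final $Z$ therefore has mass at least $s^{t+1}$. It meets at most $2^{t\ell_j}=2^{D/t}$ $B$-cells, since the $B$-cell of a point is determined by its cells in the chosen subspaces.

By the stopping rule, every relevant $A$ with $S(Z\cap E_A)\ge s\,S(Z)$ has $\dim(A+B)\le\dim B+D/t$. Each $B$-cell then meets at most $2^{D/t}$ $A$-cells, which proves~\eqref{eq:atom} for $Z$. Take $Z$ as the next $Z_i$ and continue.

\medskip\noindent{\em Step 2: stability with respect to one of $O(1)$ measures.}
For relevant $A$, let $E'_A$ be the union of the sets $Z_i$ with $S(Z_i\cap E_A)\ge s\,S(Z_i)$. The other sets $Z_i$ contain at most $s$ of the mass of $E_A$, and so do the uncovered points. Thus
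$$
S(E'_A)\ge S(E_A)-2s\ge\theta_j-\rho-3s.
$$
Let $\nu$ be the restriction of $S$ to $E_A'$, and let $q$ be the heavy part of $p$. The measure $\nu_A$ is at most $\mu_A$, and by~\eqref{eq:atom} it is supported on at most $m2^{2D/t}$ cells. Therefore $\nu_A\le q+e$ for a measure $e$ with
$$
|e|\le\|p-\mu_A\|_1+m2^{2D/t}2^{-L_j}=o(1).
$$
By (C2) and Fact~\ref{fact:perturb}, $\nu_A$ is $2\lambda_j$-stable.

\medskip\noindent{\em Step 3: summing the subspaces.}
At most $2^m=O(1)$ sets $E$ occur as $E_A'$. Fix one, let $\nu$ be the restriction of $S$ to $E$, and let $B_E\le\Lambda_j$ be the sum of all relevant $A$ with $E_A'=E$. Fact~\ref{fact:sum} gives $\Ent_\nu(B_E\mid0)\le2\lambda_jD$. It remains to show that $\dim B_E<v+r$.

Suppose not. Since $\Lambda_{j-1}$ has codimension $v$ in $\Lambda_j$, there is an $r$-dimensional subspace $A_0\le B_E\cap\Lambda_{j-1}$. It also satisfies $\Ent_\nu(A_0\mid0)\le2\lambda_jD$. By Markov's inequality and~\eqref{eq:params}, the $A_0$-cells $z$ with $\nu(z)<2^{-\ell_{j-1}}|\nu|$ have total $\nu$-mass at most $2\lambda_jD/\ell_{j-1}\le s$. There are at most $2^{\ell_{j-1}}$ other cells, and their $S$-mass is at least
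$$
\theta_j-\rho-4s=\theta_{j-1}+s.
$$
So $S$ is $(j-1)$-compressible, a contradiction.
\end{proof}

\subsection{From certificates to a robust search}\label{sec:search}

Algorithm~\ref{alg:find} searches for certificates. It is a deterministic function whose inputs include noise supplied by the users. User $i$ holds a point $w_i\in\F_2^D$ and, for every $a\in\F_2^D$, two bounded nonnegative integers $\xi_{i,a}$ and $\xi'_{i,a}$. For $H\subseteq[n]$ define the counts
$$
Y_a^H=\sum_{i\in H}\big(1+\chi_a(w_i)+\xi_{i,a}\big),\qquad\bar Y_a^H=\sum_{i\in H}\big(1-\chi_a(w_i)+\xi'_{i,a}\big).
$$
We omit the superscript when $H=[n]$. The total $Y_a^H+\bar Y_a^H$ does not depend on the points. It lets the algorithm reject excessive noise without revealing anything about them.

\begin{algorithm}[ht]
\SetAlgoLined
\LinesNumbered
\caption{FindCert, a search for certificates\label{alg:find}}
\KwIn{A triple $(w_i,\xi_i,\xi_i')$ for each $i\in[n]$.}

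If $Y_a+\bar Y_a>(2+\tau)n$ for some $a$, abort.

Set $\tilde\phi(a)\leftarrow Y_a/n-1$ for every $a\in\F_2^D$.

Let $j^*$ be the least $j<k$ such that a level $j$ certificate fits $\tilde\phi$ within $\tau$. If there is none, let $j^*=k$.

Output all triples $(j,A,\tilde\phi|_A)$ such that $j\le j^*$ and some level $j$ certificate $(A,p)$ fits $\tilde\phi$ within $7\tau$.
\end{algorithm}

Let $\mu$ be the empirical distribution of $w_1,\ldots,w_n$. The noise is nonnegative, so whenever FindCert does not abort,
\begin{equation}\label{eq:noise}
\hat\mu(a)\le\tilde\phi(a)\le\hat\mu(a)+\tau\qquad\text{for all }a.
\end{equation}
For a set $B\subseteq\F_2^D$, let $\sigma_B^H$ consist of the pairs $(Y^H_a,\bar Y^H_a)$ for $a\in B$, and the totals $Y^H_a+\bar Y^H_a$ for $a\notin B$.

\begin{proposition}\label{prop:search}
Let $n\ge2/\tau$. For every $\zeta>0$ there is an additive encoding with the following properties.
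\begin{enumerate}
\item The output of FindCert can be recovered from the $[n]$-sum with probability at least $1-\zeta$.
\item Let $|H|\ge\gamma n$, and let $w,w'\in(\F_2^D)^n$ be neighboring. There are a set $B$ of size $O(2^{v+r})$ and a randomized map $\mathrm{Sim}$ such that, for both $w$ and $w'$ and for all values of the noise, the $H$-sum is $\zeta$-close to $\mathrm{Sim}(\sigma^H_B)$.
\end{enumerate}
\end{proposition}

\begin{proof}
{\em The case $k\ge3$.} Here $\rho<1/2$, so $|H|>n/2$. Encode FindCert by Proposition~\ref{prop:residual}. Let $S$ put mass $1/n$ on $w_i$ for each $i\in H$. Let $J$ be the least $j<k$ for which $S$ is $j$-compressible, or $J=k$ if there is none. Let $B$ be the union of the $j$-relevant subspaces over all $j\le J$. Those with $j=1$ lie in $\Lambda_1$, and Proposition~\ref{prop:structure} applies to the others. Hence $|B|=O(2^{v+r})$.

We claim that $\sigma_B^H$ determines the residual function, by the same rule for $w$ and for $w'$. Give the users outside $H$ arbitrary inputs. Together with the totals in $\sigma_B^H$, these inputs determine whether FindCert aborts. Suppose that it does not.

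If $J<k$, then for both $w$ and $w'$ the completed empirical distribution puts mass at least $\theta_J+s-1/n\ge\theta_J$ on the cells that make $S$ compressible. By Proposition~\ref{prop:exist} and~\eqref{eq:noise}, a level $J$ certificate fits $\tilde\phi$ within $\tau$. So $j^*\le J$. This inequality is trivial if $J=k$.

Let $\mu\ge S$ be the empirical distribution of the completion of $w_H$. For both $w$ and $w'$ we have $\|\tilde\phi-\hat\mu\|_\infty\le\tau+2/n\le2\tau$. If a certificate of level at most $J$ fits $\tilde\phi$ within $7\tau$, its subspace is therefore relevant, and lies in $B$. Consequently FindCert gives the same output if it considers only levels up to $J$ and subspaces contained in $B$. It then reads only $\tilde\phi|_B$, which is determined by $\sigma_B^H$ and the inputs outside $H$. This proves the claim.

On input $\sigma$, the map $\mathrm{Sim}$ picks one of $w,w'$, together with noise values that give $\sigma_B^H=\sigma$. It then samples the corresponding $H$-sum.

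\medskip\noindent{\em The case $k\le2$.} There need not be an honest majority, so we use Proposition~\ref{prop:cap} directly, with sufficiently small errors. The users release $(Y_a,\bar Y_a)$ for $a\in\Lambda_1$, and all the totals, through a capped sum whose capacities are too large to overflow. For $k=1$ this completes the proof, with $B=\Lambda_1$.

For $k=2$ the users also run two layers of capped sums. For each $a\in\F_2^D$ there is an {\em inner} capped sum with the single counter $\bar Y_a$ and capacity $\lfloor10\tau n\rfloor$. A user's inner encodings together form its payload in one {\em outer} capped sum. The outer sum has a counter of capacity $\lfloor2^r(\gamma-s)n\rfloor$ for every $r$-dimensional $A\le\Lambda_1$. User $i$ contributes to this counter the nonnegative integer
$$
\sum_{a\in A}\big(\chi_a(w_i)+\xi_{i,a}\big)=2^r\cdot\mathbf{1}[w_i\in A^\perp]+\sum_{a\in A}\xi_{i,a}.
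$$

For correctness, the released counts determine whether FindCert aborts, the value of $j^*$, and the level $1$ triples. Suppose there is no abort. If the outer counter of $A$ overflows, then by~\eqref{eq:inversion} and~\eqref{eq:noise} the cell $A^\perp$ has empirical mass at least $\gamma-s-\tau\ge\theta_1$. Proposition~\ref{prop:exist} then gives $j^*=1$. So when $j^*=2$, the analyzer obtains the inner sums. Every $a$ with $\tilde\phi(a)\ge1-7\tau$ has $\bar Y_a\le8\tau n$, so the analyzer learns $\tilde\phi(a)$ for all such $a$. These values determine the level $2$ triples.

For the simulation, define $S$ as before, and let $B_0$ be the set of $a$ with $S(\{z:\langle a,z\rangle=1\})\le10\tau$. For $a\notin B_0$, the inner sum over $H$ overflows for both $w$ and $w'$. The outer counters of $H$ equal $\sum_{a\in A}(Y_a^H-|H|)$, so they are determined by $\sigma^H_{\Lambda_1}$. If $|B_0|\le2^{v+r}$, we can therefore simulate everything with $B=\Lambda_1\cup B_0$.

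Otherwise, the span of $B_0$ contains an $r$-dimensional subspace $A$ of $\Lambda_1$. A union bound over a basis chosen from $B_0$ gives $S(A^\perp)\ge\gamma-10\tau D>\gamma-s+1/n$. The outer sum over $H$ then overflows for both $w$ and $w'$, and $B=\Lambda_1$ suffices.
\end{proof}

\subsection{From the robust search to a parity learner}

A {\em hash} is a pair $(G,g)\in\F_2^{D\times(d+1)}\times\F_2^D$. It sends the example $(x,y)$ to $G\bar x+yg$. When the target is $c$, this point equals $G_c\bar x$, where $G_c=G+gc^{\mathsf T}$. A certificate $(A,p)$ is {\em informative} for the hash if $g\notin A^\perp$, so that flipping a label changes the $A$-cell.

Given an informative certificate, group its cells into pairs $\{z,z+g\}$. In each pair, designate a cell of larger $p$-mass as the {\em winner}, breaking ties arbitrarily, and call the other cell the {\em loser}. The {\em hypothesis of the certificate} maps $x$ to the unique $y$ for which $G\bar x+yg$ lies in a winner.

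\begin{proposition}\label{prop:hyp}
Let $\mu$ be the distribution of $G_c\bar x$ for $x\sim P$. If an informative level $j$ certificate fits $\hat\mu$ within $10\tau$, then its hypothesis has error at most $(1-\theta_j)/2+s$ under $P$.
\end{proposition}

\begin{proof}
The error is the $\mu$-mass of the losers. By~\eqref{eq:fit}, this is their $p$-mass up to $o(1)$. We bound the latter in three parts.

The pairs that avoid the cells of (C1) have total mass at most $1-\theta_j$, and their losers carry at most half of it. At most $2^{\ell_j}$ pairs remain. Their losers that are not heavy have total mass at most $2^{\ell_j-L_j}=o(1)$.

Finally, consider the pairs in which both cells are heavy. The pairs are the cells of the hyperplane $A'=\{a\in A:\langle a,g\rangle=0\}$. Let $q$ be the heavy part of $p$. Since $h_2(t)\ge2\min\{t,1-t\}$, the losers of these pairs have total mass at most $\frac12\Ent_q(A\mid A')\le\lambda_j/2\le s/4$.
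\end{proof}

We next fix the hashes. For a distribution $P$ on $\F_2^d$, let $\phi_P(a)=\E_{x\sim P}\,\chi_a(G_c\bar x)$, with the hash and target understood from context. Let $n_0=\lceil4(d+2)/\tau^2\rceil$. By Theorem~\ref{thm:tail}, a sample of at least $n_0$ points from $P$ estimates the means of all $2^{d+1}$ characters of $\bar x$ within $\tau$, except with probability $2^{-d}$. When this happens, its empirical distribution $P'$ satisfies
\begin{equation}\label{eq:sample}
\|\phi_{P'}-\phi_P\|_\infty\le\tau\qquad\text{for all hashes and all targets.}
\end{equation}
Let $\mathcal P$ consist of the uniform distribution and all empirical distributions of $n_0$ points. For every $P$, some $P'\in\mathcal P$ satisfies~\eqref{eq:sample}.

Given $c$, $P'\in\mathcal P$ and a hash, let $j_0$ be the least level at which some certificate fits $\phi_{P'}$ within $4\tau$. Such a level exists: the kernel of $G_c^{\mathsf T}$ has dimension at least $r$, and it supplies a level $k$ certificate. Let $A_0$ be the first subspace, in a fixed order, that carries such a level $j_0$ certificate. Call the hash {\em good for $(c,P')$} if $g\notin A_0^\perp$ and, when $P'$ is uniform, also $j_0=k$.

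\begin{proposition}\label{prop:hash}
There is a list of $R=dn_0+d+3$ hashes that contains a good hash for every $c$ and every $P'\in\mathcal P$.
\end{proposition}

\begin{proof}
Fix $(c,P')$ and choose a hash uniformly. Then $G_c$ is uniform and independent of $g$. The subspace $A_0$ depends only on $G_c$ and $P'$, so $\Pr[g\in A_0^\perp]\le2^{-r/2}$.

Suppose that $P'$ is uniform. Since $(k-1)v\le d-\Omega(d)$, with probability $1-o(1)$ the first $(k-1)v$ rows of $G_c$, restricted to the first $d$ columns, are independent. Then $\phi_{P'}$ vanishes on $\Lambda_{k-1}\setminus\{0\}$. By~\eqref{eq:inversion}, a fitting certificate of level $j<k$ would give every cell mass at most $2^{-r/2}+4\tau$. This contradicts (C1), since $\ell_j\le r/4$. So $j_0=k$.

A random hash is thus good with probability at least $1/2$. There are at most $2^{dn_0+d+2}$ pairs $(c,P')$, and a union bound over them finishes the proof.
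\end{proof}

It remains to choose the noise. Let $\eps\in(0,1]$ and $\delta\in(0,1)$. Let $N=O(d^22^{v+5r})$ be $2R$ times the bound on $|B|$ in Proposition~\ref{prop:search}, and set
$$
b=\Big\lceil\frac{8\sqrt{N\ln(4/\delta)}}{\eps}\Big\rceil,\qquad\kappa=\lceil\ln(20N/\delta)\rceil+d,\qquad\zeta=\frac{\delta}{1000(R+1)}.
$$
Assume that
\begin{equation}\label{eq:n}
n\ge\max\Big\{n_0,\ \frac{24\kappa^2b}{\gamma\tau}\Big\}.
\end{equation}
A draw from the noise distribution $\mathcal N$ is {\em active} with probability $\kappa/(\gamma n)$, and equals $0$ otherwise. An active draw takes the value $z\in\{0,\ldots,2\kappa b\}$ with probability proportional to $e^{-|z-\kappa b|/b}$.

\begin{algorithm}[ht]
\SetAlgoLined
\LinesNumbered
\caption{LearnPar, a robust shuffle model parity learner\label{alg:learn}}
\KwIn{A labeled example $(x_i,y_i)$ for each $i\in[n]$.}

\For{each of the $R$ hashes $(G,g)$ of Proposition~\ref{prop:hash}}{
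User $i$ sets $w_i\leftarrow G\bar x_i+y_ig$ and draws all $\xi_{i,a},\xi'_{i,a}$ independently from $\mathcal N$.

User $i$ encodes $(w_i,\xi_i,\xi_i')$ by Proposition~\ref{prop:search}, with error $\zeta$.
}

Each user sends its concatenated encodings by Proposition~\ref{prop:shuffle}, with error $\zeta$.

The analyzer decodes the $R$ outputs of FindCert. Among the triples $(j,A,\tilde\phi|_A)$ with $g\notin A^\perp$ for their own hash, it picks one with the largest $j$. If there is none, it outputs the zero function.

The analyzer finds a level $j$ certificate $(A,p)$ that fits $\tilde\phi$ within $7\tau$, and outputs its hypothesis.
\end{algorithm}

\begin{proposition}[privacy]\label{prop:privacy}
LearnPar is $\gamma$-robust and $(\eps,\delta)$-differentially private.
\end{proposition}

\begin{proof}
Fix $H$ with $|H|\ge\gamma n$ and two neighboring datasets, which need not be consistent with any parity. Apply Proposition~\ref{prop:search} to each hash, and then apply Proposition~\ref{prop:shuffle}. On both datasets, the messages of $H$ are $(R+1)\zeta$-close to one and the same post-processing of the $R$ statistics $\sigma^H_B$.

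In these statistics, the totals outside $B$ do not depend on the data and are independent of the other entries. What remains is at most $N$ counts with independent noise. Changing the dataset shifts each of them by at most $2$.

For a given count, some user in $H$ is active except with probability $e^{-\kappa}$. Condition on which users are active, and on all the noise except that of the first active user in $H$. An active draw and its shift by at most $2$ are $(2/b,4e^{-\kappa})$-close. Hence the two versions of the count are $(2/b,5e^{-\kappa})$-close.

By Theorem~\ref{thm:comp} with $\delta'=\delta/4$, the statistics are jointly $(\eps,\delta/2)$-close. The simulation errors add at most $(1+e^\eps)(R+1)\zeta<\delta/2$.
\end{proof}

\begin{proposition}[learning]\label{prop:learning}
For every target $c$ and distribution $P$, with probability at least $0.99$ the hypothesis of LearnPar has error at most $\alpha$. If $P$ is uniform, it has error at most $s$ with the same probability.
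\end{proposition}

\begin{proof}
There are $2R2^D\le2^{5d}$ counts in all. By Theorem~\ref{thm:tail}, with probability $1-o(1)$ each of them has at most $6\kappa/\gamma$ active users. By~\eqref{eq:n}, no execution of FindCert then aborts. With probability at least $0.99$, this holds, every decoding succeeds, and the sample satisfies~\eqref{eq:sample}. Assume these events. By~\eqref{eq:noise}, we have $\|\tilde\phi-\phi_P\|_\infty\le2\tau$ in every execution.

Choose $P'\in\mathcal P$ satisfying~\eqref{eq:sample}, with $P'=P$ if $P$ is uniform. Consider an execution whose hash is good for $(c,P')$. In it, $\|\tilde\phi-\phi_{P'}\|_\infty\le3\tau$. A certificate that fits $\tilde\phi$ within $\tau$ also fits $\phi_{P'}$ within $4\tau$, so $j_0\le j^*$. The level $j_0$ certificate on $A_0$ fits $\tilde\phi$ within $7\tau$. Its triple is therefore in the output, and it is informative.

Thus the analyzer selects an informative certificate of some level $j\ge j_0$, possibly from another execution. This certificate fits the corresponding $\phi_P$ within $9\tau$. By Proposition~\ref{prop:hyp}, the error is at most $(1-\theta_j)/2+s\le\alpha$. If $P$ is uniform, then $j=j_0=k$ and $\theta_j=1$.
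\end{proof}

\begin{theorem}\label{thm:upper}
Let $\rho\in(0,1)$, let $k\ge1$ be an integer with $(k-1)\rho<1$, and let $\alpha>(k-1)\rho/2$ and $0<\eta\le1/(2k)$. For all sufficiently large $d$, all $\eps\in(0,1]$ and $\delta\in(0,1)$, and all
$$
n\ge\frac{2^{d/(2k)+6\eta d}\,\log^3(4/\delta)}{\eps},
$$
there is a $(1-\rho)$-robust $(\eps,\delta)$-differentially private distribution-free parity learner with $n$ users and error $\alpha$. Under the uniform distribution, its analyzer can identify the target exactly with probability at least $0.99$.
\end{theorem}

\begin{proof}
The right-hand side of~\eqref{eq:n} is $O\big(d^32^{v/2+9r/2}\log^3(4/\delta)/\eps\big)$, and $v/2\le d/(2k)+r/2+1$. So the stated $n$ satisfies~\eqref{eq:n}, and Propositions~\ref{prop:privacy} and~\ref{prop:learning} apply. Under the uniform distribution, distinct parities disagree with probability at least $1/2$. A hypothesis with error at most $s<1/8$ therefore determines the target.
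\end{proof}

\subsection{Tightness of the upper bound}

We begin with a version of the single-user step in the argument of Cheu and Ullman~\cite{CU21}.

\begin{proposition}\label{prop:step}
Let $\eps\le1$, and let $W$ be a randomized map on a finite set $Z$ whose outputs on any two inputs are $(\eps,\delta)$-close. Let $\nu_\omega$ be a distribution on $Z$ that depends on a random $\omega$, and let $\nu=\E_\omega\nu_\omega$. Suppose that $\mathrm{Var}_\omega(\E_{\nu_\omega}f)\le\sigma^2$ for every $f:Z\to[-1,1]$. Then
$$
\E_\omega\,d_{TV}\big(W(\nu_\omega),W(\nu)\big)\le\eps\sigma+2\delta.
$$
\end{proposition}

\begin{proof}
Let $\pi_z$ be the density of $W(z)$ with respect to a common dominating measure, and let $\pi=\E_{z\sim\nu}\pi_z$. Clip $\pi_z$ pointwise to the interval $[e^{-\eps}\pi,e^\eps\pi]$. This changes it by at most $2\delta$ in $L_1$. At an output $o$, the clipped density has the form $\pi(o)(1+f_o(z))$ with $|f_o|\le2\eps$. Hence the expected $L_1$ distance between $W(\nu_\omega)$ and $W(\nu)$ is at most
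$$
4\delta+\E_{o\sim\pi}\,\E_\omega\big|\E_{\nu_\omega}f_o-\E_\nu f_o\big|\le4\delta+2\eps\sigma.\qedhere
$$
\end{proof}

\begin{proposition}\label{prop:block}
Let $\nu_\omega,\nu,\sigma$ be as in Proposition~\ref{prop:step}. Consider a $\gamma$-robust $(\eps,\delta)$-differentially private protocol with $\eps\le1$, and a set $I$ of at most $\rho n$ users. Suppose that the inputs outside $I$ are independent of $\omega$. Then replacing independent $\nu_\omega$-inputs in $I$ by independent $\nu$-inputs changes the joint distribution of $\omega$ and the analyzer's view by at most $|I|(\eps\sigma+2\delta)$ in total variation.
\end{proposition}

\begin{proof}
Replace the inputs one at a time. For user $i\in I$, let $W(z)$ be the union of the messages of $i$ on input $z$ and the messages of all users outside $I$. This map does not depend on $\omega$. By robustness, it satisfies the hypothesis of Proposition~\ref{prop:step}. Given $\omega$, adding the messages of $I\setminus\{i\}$ is post-processing.
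\end{proof}

Let $P_p$ be the distribution that draws a uniform point of $\F_2^d$ with probability $p$, and the zero vector otherwise.

\begin{theorem}\label{thm:lower}
Fix $\rho\in(0,1)$, an integer $k\ge1$, and $0<2\alpha<p\le1$. Suppose that $p<k\rho$, or that $p=1=k\rho$. Every $(1-\rho)$-robust $(\eps,\delta)$-differentially private protocol with $\eps\le1$ that learns parity with error $\alpha$ under $P_p$ has
$$
n=\Omega\bigg(\frac1{\eps2^{-d/(2k)}+\delta}\bigg).
$$
\end{theorem}

\begin{proof}
Let the target be $x\mapsto\langle c,x\rangle$ for a uniform $c\in\F_2^d$. Let $I$ be the set of users who draw from the uniform component. The other users hold the example $(0^d,0)$.

If $p<k\rho$, Theorem~\ref{thm:tail} gives $\Pr[|I|>k\rho n+C_0]\le e^{-8(k\rho-p)C_0}\le0.01$ for a suitable constant $C_0$. If $k\rho=1$, this probability is zero. Condition on a set $I$ with $|I|\le k\rho n+C_0$. Split it into blocks $I_1,\ldots,I_k$ of at most $\rho n$ users each, and a remainder of at most $C=C_0+k$ users. Condition also on the points of the remainder. Let $m=\lfloor(d-C)/k\rfloor-1$.

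For $j=1,\ldots,k-1$ in turn, choose a uniformly random affine map $V_j:\F_2^m\to\F_2^d$. Let each user in $I_j$ draw its point as $V_j(u)$ for an independent uniform $u$, still labeled by $c$. The $2^m$ values of $V_j$ are uniform and pairwise independent. Conditioned on $c,V_1,\ldots,V_{j-1}$, Proposition~\ref{prop:block} therefore applies with $\omega=V_j$ and $\sigma=2^{-m/2}$.

All points outside $I_k$ now lie in the span $V$ of the remainder's points and the images of $V_1,\ldots,V_{k-1}$. Its dimension is at most $(k-1)(m+1)+C\le d-m$. Condition on these maps and on the values of the target on $V$. Then $c$ is uniform in an affine space of dimension at least $m$, and it is independent of the inputs outside $I_k$.

Let $\nu_c$ be the distribution of a uniform example labeled by $c$. For $f$ with values in $[-1,1]$, put $f^-(x)=(f(x,0)-f(x,1))/2$. Then $\E_{\nu_c}f$ equals a constant plus $\E_x[f^-(x)\chi_c(x)]$. By Parseval's identity, its variance over $c$ is at most $2^{-m}$. Apply Proposition~\ref{prop:block} to $I_k$ with $\omega=c$.

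The $k$ replacements together change the joint distribution of $c$ and the view by at most $n(\eps2^{-m/2}+2\delta)$. After them, the view is independent of $c$ under the last conditioning. A hypothesis with error at most $\alpha$ under $P_p$ has correlation at least $1-2\alpha/p$ with $\chi_c$ under the uniform distribution. By Parseval's identity, a given hypothesis has this property for at most $(1-2\alpha/p)^{-2}$ targets. Therefore
$$
\frac34\le0.01+\frac{2^{-m}}{(1-2\alpha/p)^2}+n\big(\eps2^{-m/2}+2\delta\big).
$$
Since $m=d/k-O(1)$, the theorem follows.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $\rho\in(0,1)$, $\alpha\in(0,1/2)$ and $\eps\in(0,1]$, and let $2^{-\mathrm{poly}(d)}\le\delta\le2^{-d/2}$. In the one-round $(1-\rho)$-robust shuffle model, the sample complexity of $(\eps,\delta)$-differentially private parity learning with error $\alpha$ is
\begin{enumerate}
\item $2^{d/(2\lceil1/\rho\rceil)+o(d)}$ under the uniform distribution;
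\item $2^{d/(2\lceil2\alpha/\rho\rceil)+o(d)}$ in the distribution-free setting, provided that $2\alpha/\rho$ is not an integer.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, $k=\lceil1/\rho\rceil$ satisfies $(k-1)\rho<1\le k\rho$. Use the exact identification in Theorem~\ref{thm:upper}, with its error parameter set to $1/2$. Use Theorem~\ref{thm:lower} with $p=1$.

For the second part, $k=\lceil2\alpha/\rho\rceil$ satisfies $(k-1)\rho<2\alpha<\min\{1,k\rho\}$. Use Theorem~\ref{thm:upper}, and use Theorem~\ref{thm:lower} with any $p$ strictly between $2\alpha$ and $\min\{1,k\rho\}$.

In both parts $\eta$ may be taken arbitrarily small.
\end{proof}

When $2\alpha/\rho$ equals an integer $k$, Theorems~\ref{thm:upper} and~\ref{thm:lower} place the distribution-free exponent between $d/(2k+2)$ and $d/(2k)$. We do not determine it at these points.

\begin{thebibliography}{99}

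\bibitem{BCJM21}
V.~Balcer, A.~Cheu, M.~Joseph, and J.~Mao.
Connecting robust shuffle privacy and pan-privacy.
In {\em SODA}, 2021. arXiv:2004.09481.

\bibitem{BHNS20}
A.~Beimel, I.~Haitner, K.~Nissim, and U.~Stemmer.
On the round complexity of the shuffle model.
In {\em TCC}, 2020. arXiv:2009.13510.

\bibitem{BEGI25}
N.~Bitansky, S.~Erabelli, R.~Garg, and Y.~Ishai.
Shuffling is universal: Statistical additive randomized encodings for all functions.
Cryptology ePrint Archive, Paper 2025/1442.

\bibitem{BF24}
N.~Bitansky and S.~Freizeit.
Robust additive randomized encodings from IO and pseudo-non-linear codes.
In {\em CRYPTO}, 2024.

\bibitem{Bittau17}
A.~Bittau et al.
Prochlo: Strong privacy for analytics in the crowd.
In {\em SOSP}, 2017.

\bibitem{CGKM21}
L.~Chen, B.~Ghazi, R.~Kumar, and P.~Manurangsi.
On distributed differential privacy and counting distinct elements.
In {\em ITCS}, 2021. arXiv:2009.09604.

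\bibitem{CSUZZ19}
A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, and M.~Zhilyaev.
Distributed differential privacy via shuffling.
In {\em EUROCRYPT}, 2019.

\bibitem{CU21}
A.~Cheu and J.~Ullman.
The limits of pan privacy and shuffle privacy for learning and estimation.
In {\em STOC}, 2021. arXiv:2009.08000.

\bibitem{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In {\em TCC}, 2006.

\bibitem{DNRRV09}
C.~Dwork, M.~Naor, O.~Reingold, G.~Rothblum, and S.~Vadhan.
On the complexity of differentially private data release: Efficient algorithms and hardness results.
In {\em STOC}, 2009.

\bibitem{DRV10}
C.~Dwork, G.~Rothblum, and S.~Vadhan.
Boosting and differential privacy.
In {\em FOCS}, 2010.

\bibitem{EFMRTT19}
\'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, and A.~Thakurta.
Amplification by shuffling: From local to central differential privacy via anonymity.
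In {\em SODA}, 2019.

\bibitem{HIKR23}
S.~Halevi, Y.~Ishai, E.~Kushilevitz, and T.~Rabin.
Additive randomized encodings and their applications.
In {\em CRYPTO}, 2023.

\bibitem{HN75}
G.~Harder and M.~S. Narasimhan.
On the cohomology groups of moduli spaces of vector bundles on curves.
{\em Mathematische Annalen}, 212:215--248, 1975.

\bibitem{IKOS06}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai.
Cryptography from anonymity.
In {\em FOCS}, 2006.

\bibitem{KLNRS08}
S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith.
What can we learn privately?
In {\em FOCS}, 2008.

\bibitem{Maurer06}
U.~Maurer.
Secure multi-party computation made simple.
{\em Discrete Applied Mathematics}, 154(2):370--381, 2006.

\bibitem{Newman91}
I.~Newman.
Private vs.\ common random bits in communication complexity.
{\em Information Processing Letters}, 39(2):67--71, 1991.

\bibitem{NY21}
K.~Nissim and C.~Yan.
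The sample complexity of distribution-free parity learning in the robust shuffle model.
arXiv:2103.15690, 2021.

\end{thebibliography}

\end{document}
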